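# A SHORT PROOF OF LINEAR CONVERGENCE FOR THE SEQUENTIAL ASCENDING PARAMETER METHOD ON STRICTLY FEASIBLE CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential ascending parameter method solves a constrained problem through a sequence of min-max subproblems, each treated only approximately. Beck, Ben-Tal, and Tetruashvili [SIAM J. Optim., 22 (2012), pp. 244–260] proved that the optimal values of the subproblems decrease at an explicit linear rate, provided that the problem is convex and strictly feasible and that the relevant minima are attained. We prove their theorem, with the same constants, by evaluating the objective and the constraints at two explicit convex combinations. The proof uses only the definition of convexity. It needs no subgradients, no multipliers, and no preliminary study of the value function or of the position of the iterates.

**Key words.** convex optimization, level-set methods, linear rate of convergence, Slater condition

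**AMS subject classifications.** 90C25, 90C47

## 1. Introduction

We are concerned with the convex program

$$
\text{(P)}\qquad
\begin{array}{ll}
\min & f(\mathbf x)\\
\text{s.t.} & g_i(\mathbf x)\le 0,\quad i=1,\dots,m,\\
& \mathbf x\in X.
\end{array}
$$

Write $t^*$ for its optimal value, put $G=\max_i g_i$, and define

$$
F_t(\mathbf x)=\max\{f(\mathbf x)-t,\,G(\mathbf x)\},\qquad F^*(t)=\min_{\mathbf x\in X}F_t(\mathbf x). \tag{1.1}
$$

A classical approach to (P) is to search for $t^*$ as the leftmost zero of $F^*$; see [5, 9]. The sequential ascending parameter (SAP) method does so by starting below $t^*$ and iterating $t_{k+1}=t_k+F^*(t_k)$. Sublinear rates for this scheme and for a variant of it go back to [7] and [4]. Beck, Ben-Tal, and Tetruashvili [1] introduced an inexact version, called ISAP. Assuming that the relevant minima are attained, their main result [1, Theorem 3.3] is the bound

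$$
F^*(t_k)\le\rho^{k-1}F^*(t_1),\qquad
\rho=\frac{f(\bar{\mathbf x})-t^*}{|G(\bar{\mathbf x})|+f(\bar{\mathbf x})-t^*}, \tag{1.2}
$$

where $\bar{\mathbf x}$ minimizes $G$ over $X$ and $G(\bar{\mathbf x})<0$. They also observe that any strictly feasible point can serve as $\bar{\mathbf x}$.

The proof in [1] is a study of the function $F^*$. It determines the sign of $F^*$ on each side of $t^*$ and locates the iterates relative to $t^*$. It then uses the convexity of $F^*$ to obtain a subgradient at $t^*$, and shows that this subgradient lies in $(-1,0)$ when the run has more than two steps. Interpolating between $t_k$ and $t^*$ gives a contraction in terms of the subgradient. Finally, the subgradient is estimated by evaluating $F^*$ at an auxiliary parameter.

Later analyses of closely related updates also go through the slope of $F^*$ at $t^*$. The shortest we know is that of Lin, Ma, Nadarajah, and Soheili [6, Lemmas 1, 3, 4, and 6]. They quote the convexity and sign properties of $F^*$, derive a contraction from its left derivative at $t^*$, and bound that derivative separately with a strictly feasible point. Deng, Lan, and Lin [3, Theorems 3.2 and 3.3] relate the slope to Lagrange multipliers. In both papers the quantity that contracts is $t^*-t_k$. Passing from it to $F^*(t_k)\le t^*-t_k$ leaves the constant $t^*-t_1$ in place of $F^*(t_1)$, and this can be larger by the factor $1/(1-\rho)$ (see Example 3.5).

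The proof given here never considers the slope of $F^*$, nor its convexity. We take a minimizer $\mathbf x$ of the current subproblem and form two points. The first, between $\mathbf x$ and $\bar{\mathbf x}$, is feasible, so it bounds $t^*$ from above. The second is $\rho\mathbf x+(1-\rho)\mathbf x^*$, where $\mathbf x^*$ solves (P). The bound on $t^*$ is exactly what is needed for this second point to have value at most $\rho F^*(t_k)$ in the next subproblem.

Both points have precedents. Restoring feasibility by moving toward a strictly feasible point is a standard device in the theory of exact penalties and error bounds; see Zangwill [11], Robinson [10], and Bertsekas [2]. The second point is a counterpart, in the space of decision variables, of the interpolation in [1, (3.9)], whose weight depends on the iterates. Our contribution is to fix that weight at $\rho$, so that the two steps join directly and the intermediate results become unnecessary. We have not seen this argument elsewhere.

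Section 2 states the assumptions and the method. Section 3.1 contains the whole proof of (1.2). Section 3.2 deduces the rate of SAP and the iteration bound of [1], and section 3.3 shows that (1.2) can hold with equality. None of our proofs relies on a cited result.

## 2. Problem formulation

### 2.1. Assumptions

Throughout, $X\subseteq\mathbb R^n$ is convex and $f,g_1,\dots,g_m$ are real-valued convex functions, so $G$ is convex as well. We also assume the following.

**Assumption A1.** Problem (P) has an optimal solution $\mathbf x^*$.

**Assumption A2.** The minimum in (1.1) is attained for every $t\in\mathbb R$.

**Assumption A3.** There is a point $\bar{\mathbf x}\in X$ with $G(\bar{\mathbf x})<0$.

These are implied by the hypotheses of [1, Theorem 3.3]. We fix any such $\bar{\mathbf x}$ and set

$$
\gamma=-G(\bar{\mathbf x})>0,\qquad \Delta=f(\bar{\mathbf x})-t^*\ge0,\qquad \rho=\frac{\Delta}{\gamma+\Delta}\in[0,1). \tag{2.1}
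$$

Here $\Delta\ge 0$ because $\bar{\mathbf x}$ is feasible. The number $\rho$ is the one in (1.2).

### 2.2. The ISAP method

We recall the method of [1], allowing the tolerance to be zero.

> **Algorithm ISAP.**
>
> - **Initialization.** Fix $t_1<t^*$ and $\varepsilon\ge0$.
> - **Step $k$ ($k\ge1$).** Find any $\mathbf x_k\in X$ with $F_{t_k}(\mathbf x_k)\le F^*(t_k)+\varepsilon/3$. If $F_{t_k}(\mathbf x_k)\le2\varepsilon/3$, return $\mathbf x_k$. If not, continue with $t_{k+1}=t_k+F_{t_k}(\mathbf x_k)$.

Let $K$ be the step at which the method returns, with $K=\infty$ if it never does. At any earlier step we have $2\varepsilon/3<F_{t_k}(\mathbf x_k)\le F^*(t_k)+\varepsilon/3$ and $F_{t_k}(\mathbf x_k)\ge F^*(t_k)$. Hence

$$
F^*(t_k)>\varepsilon/3\quad\text{and}\quad t_{k+1}\ge t_k+F^*(t_k)\qquad(1\le k<K). \tag{2.2}
$$

## 3. Convergence analysis

### 3.1. The linear rate

The key lemma does not involve the algorithm.

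**LEMMA 3.1.** *Under the assumptions of section 2.1, let $\mathbf x\in X$ satisfy $f(\mathbf x)\le s$ and $G(\mathbf x)\le\delta$, where $s\in\mathbb R$ and $\delta\ge0$. Then $F^*(s)\le\rho\delta$.*

*Proof.* Consider the following two points of $X$:

$$
\mathbf y=\frac{\gamma\mathbf x+\delta\bar{\mathbf x}}{\gamma+\delta},\qquad \mathbf z=\rho\mathbf x+(1-\rho)\mathbf x^*.
$$

By convexity, $(\gamma+\delta)G(\mathbf y)\le\gamma\delta-\delta\gamma=0$. Thus $\mathbf y$ is feasible, and so

$$
0\le(\gamma+\delta)\bigl(f(\mathbf y)-t^*\bigr)\le\gamma(s-t^*)+\delta\Delta .
$$

Dividing by $\gamma+\Delta$ gives

$$
(1-\rho)(t^*-s)\le\rho\delta. \tag{3.1}
$$

Since $f(\mathbf x^*)=t^*$ and $G(\mathbf x^*)\le0$, convexity now yields

$$
f(\mathbf z)-s\le(1-\rho)(t^*-s)\le\rho\delta,\qquad G(\mathbf z)\le\rho\delta .
$$

Therefore $F^*(s)\le F_s(\mathbf z)\le\rho\delta$. □

**THEOREM 3.2** (linear rate of ISAP). *Under the assumptions of section 2.1, every run of ISAP satisfies $F^*(t_{k+1})\le\rho F^*(t_k)$ for $1\le k<K$. Consequently, for every integer $k$ with $1<k\le K$,*

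$$
F^*(t_k)\le\rho^{k-1}F^*(t_1). \tag{3.2}
$$

*Proof.* Let $k<K$, put $\delta=F^*(t_k)$, and let $\mathbf x$ minimize $F_{t_k}$ over $X$. Then $G(\mathbf x)\le\delta$ and $f(\mathbf x)\le t_k+\delta$. By (2.2), $\delta>0$ and $t_k+\delta\le t_{k+1}$. Apply Lemma 3.1 with $s=t_{k+1}$. □

Choosing $\bar{\mathbf x}$ to minimize $G$ over $X$ gives [1, Theorem 3.3], without its restriction $K>2$. A general $\bar{\mathbf x}$ gives [1, Remark 3.1]. This completes the proof of the main theorem. The next two remarks show that the argument also yields the related estimates obtained from the slope of $F^*$.

*Remark* 3.1. In the proof of Theorem 3.2 we have $s=t_{k+1}$ and $\delta\le t_{k+1}-t_k$. Inserting these in (3.1) and adding $\rho(t^*-t_{k+1})$ to both sides gives

$$
t^*-t_{k+1}\le\rho\,(t^*-t_k)\qquad(1\le k<K).
$$

Thus an estimate of the kind studied in [3, 6] follows from the point $\mathbf y$ alone.

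*Remark* 3.2. Let $\sigma\in[0,1]$ satisfy $F^*(t)\ge\sigma(t^*-t)$ for all $t$. This is the subgradient inequality at $t^*$ for the slope $-\sigma$. For $\mathbf x,s,\delta$ as in Lemma 3.1,

$$
\delta\ge F_{s-\delta}(\mathbf x)\ge\sigma(t^*-s+\delta),
$$

which is (3.1) with $1-\sigma$ in place of $\rho$. Using the weight $1-\sigma$ in $\mathbf z$, we obtain Theorem 3.2 with the factor $1-\sigma$. This is the contraction inequality of [1, Lemma 3.2].

### 3.2. The exact method and the iteration bound

For completeness we derive the two consequences drawn in [1, Corollary 3.4 and Theorem 3.5].

**COROLLARY 3.3** (linear rate of SAP). *Under the assumptions of section 2.1, let $t_1<t^*$ and iterate $t_{k+1}=t_k+F^*(t_k)$, stopping if $F^*(t_k)=0$. Then (3.2) holds for every generated $t_k$ with $k>1$.*

*Proof.* We have $F^*(t_1)\ge0$, because a point of $X$ with $F_{t_1}(\mathbf x)<0$ would be feasible with $f(\mathbf x)<t^*$. Also, $F_{t+d}\ge F_t-d$ pointwise for $d\ge0$. Taking $d=F^*(t_k)$ shows, by induction, that every $F^*(t_k)$ is nonnegative. The iteration is therefore ISAP with $\varepsilon=0$, and Theorem 3.2 applies. □

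The deduction of the next result from the linear rate follows [1].

**THEOREM 3.4.** *Under the assumptions of section 2.1, ISAP with $\varepsilon>0$ terminates, and its output satisfies $f(\mathbf x_K)\le t^*+\varepsilon$ and $G(\mathbf x_K)\le\varepsilon$. Moreover, either $K=1$ or*

$$
K\le2+\frac{\log\bigl(3F^*(t_1)/\varepsilon\bigr)}{\log(1/\rho)}, \tag{3.3}
$$

*where the quotient is read as $0$ if $\rho=0$.*

*Proof.* By (2.2) and Theorem 3.2, every $k<K$ satisfies $\varepsilon/3<\rho^{k-1}F^*(t_1)$, with the convention $\rho^0=1$. Hence $K$ is finite. If $K\ge2$, the choice $k=K-1$ gives (3.3).

We next check that $t_K\le t^*+\varepsilon/3$. This is clear if $K=1$. Otherwise,

$$
0<F^*(t_{K-1})\le F_{t_{K-1}}(\mathbf x^*)\le\max\{t^*-t_{K-1},\,0\},
$$

so $F^*(t_{K-1})\le t^*-t_{K-1}$. Therefore $t_K\le t_{K-1}+F^*(t_{K-1})+\varepsilon/3\le t^*+\varepsilon/3$. The stopping test now gives $G(\mathbf x_K)\le2\varepsilon/3$ and $f(\mathbf x_K)\le t_K+2\varepsilon/3\le t^*+\varepsilon$. □

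If each subproblem costs at most $H(\varepsilon)$ inner iterations, the total cost is at most $KH(\varepsilon)$, and (3.3) becomes the bound of [1, Theorem 3.5]. When $X$ is compact and $f,g_1,\dots,g_m$ have Lipschitz continuous gradients, Nesterov's method [8] achieves $H(\varepsilon)=O(1/\sqrt\varepsilon)$; see [1, section 4]. We leave that analysis of the inner solver unchanged. It leads to the overall bound $O(\log(1/\varepsilon)/\sqrt\varepsilon)$.

### 3.3. Two examples

*Example* 3.5. The bound (3.2) can hold with equality for any $\rho\in(0,1)$. Given $\lambda>0$, take

$$
X=[-1,\infty),\qquad f(x)=-\lambda x,\qquad G(x)=x .
$$

Then $x^*=0$ and $t^*=0$. The minimizer of $G$ is $\bar x=-1$, which gives $\rho=\lambda/(1+\lambda)$. For $t\le1+\lambda$, the two affine pieces of $F_t$ cross at $-t/(1+\lambda)\in X$, so $F^*(t)=-t/(1+\lambda)$. If the subproblems are solved exactly, then $t_{k+1}=\rho t_k$, and (3.2) is an equality at every step. Note also that $t^*-t_1=F^*(t_1)/(1-\rho)$.

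*Example* 3.6. The last parameter can exceed $t^*$. In Example 3.5, take $\lambda=1/2$, $\varepsilon=3$, and $t_1=-6$. The admissible choices $x_1=4$ and $x_2=7/3$ give $t_2=-2$ and $t_3=1/3>t^*$, and the method returns at $K=3$. The interpolation weight $(t_3-t_2)/(t^*-t_2)$ used in the proof of [1, Lemma 3.2] is then $7/6$, which lies outside $(0,1)$. That proof therefore needs an additional, easy case, based on $F^*(t_K)\le0$ when $t_K\ge t^*$. Lemma 3.1 needs no such distinction, since it does not restrict the sign of $t^*-s$.
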